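# Importance Weighted Generators Collapse to $\log n/(2\log\log n)$ Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting gives an unbiased estimate of the squared Maximum Mean Discrepancy (MMD) between a generator and a target that is observed only through biased samples. We ask which distribution minimizes this estimate. For Gaussian kernels, the small random error in the sum of the weights forces mode collapse. On an interval, with nonconstant weights of finite variance, the minimizer built from $n$ observations has $(1+o(1))\log n/(2\log\log n)$ atoms, whatever the target density and the bandwidths. We find the limiting law of the atoms and the exact asymptotic Wasserstein error. In every dimension, each generator within $n^{-1-\eta}$ of the optimal loss has error of order $\log\log n/\log n$, while self-normalized weights give a polynomial rate. A small change to the loss removes the collapse and keeps the estimate unbiased.

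## 1 Introduction

A generative model is often trained on data from a modified distribution $M\mathbb P$ when samples from $\mathbb P$ are wanted. Diesendruck et al. [1] address this by giving each observation the weight $w_i=1/M(x_i)$ in the MMD loss [2]. They show that the resulting estimator is unbiased and prove concentration bounds. When $M$ is known only up to scale, they use a self-normalized estimator, which is biased.

These guarantees concern the value of the loss at a fixed generator, whereas training seeks its minimizer. The unweighted loss is minimized by the empirical distribution, and the self-normalized loss by its reweighted version. The unbiased loss would be minimized by $\frac1n\sum_i w_i\delta_{x_i}$, but no generator can produce this measure. Its mass is $1+\varepsilon$, with $\varepsilon$ typically of order $n^{-1/2}$.

One might expect the best generator to absorb this error by adjusting a fraction $|\varepsilon|$ of its mass. We show that it rearranges essentially all of its mass. On an interval it behaves like a Gauss quadrature rule for $\mathbb P$ with very few nodes. This happens even when $M$ is known exactly and the weights are bounded.

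The paper makes four contributions. 1) On an interval, we determine the number of atoms, their limiting distribution and the Wasserstein error, with exact leading constants. 2) In every dimension, we give matching error bounds for approximate minimizers, with the sharp exponent for the optimization tolerance. 3) We show that collapse on an interval occurs for every translation-invariant kernel whose spectral density is determined by its moments. 4) We give an unbiased loss that does not collapse.

### 1.1 Related Work

We know of no earlier description of the minimizer of the importance weighted loss. The following work is closest.

**Scaling and projection:** Vandermeulen and Scott [5] multiply a kernel density estimate by $\beta>1$ and project it onto the weighted density estimates. For Gaussian kernels this is our optimization problem, with the atoms restricted to the data. They fix $\beta$ and shrink the bandwidth, and obtain a limiting density. We fix the bandwidth and let the mass tend to one from either side.

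**Discrete optimizers:** Analyticity forces finite support in channel capacity problems [6] and for minimum-energy measures [7]. Dytso et al. [8] and Polyanskiy and Wu [9] make such arguments quantitative by counting complex zeros. The latter prove an $O(\log n)$ bound on the number of atoms of the nonparametric maximum likelihood estimator. We borrow the step of dividing out zeros. Our leading constant comes from combining it with a new norm bound on the witness function.

**Constants in kernel spaces:** The Gaussian reproducing kernel Hilbert space (RKHS) contains no function equal to a nonzero constant on an open set [10]. Karvonen [11] treats general kernels. We use the orthonormal basis of [10] and a quantitative form of this fact.

**Moment matching:** Deriving Wasserstein upper bounds from approximately matched moments is standard; see [12]. Our bound on distribution functions is an approximate form of the Chebyshev–Markov–Stieltjes inequalities [13].

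## 2 Problem Formulation and Technical Approach

**The problem:** Let $\Omega\subset\mathbb R^d$ be a compact convex set with nonempty interior, representing the output range of the generator. Let $\mathbb P$ have a density $p$ on $\Omega$. We observe i.i.d. pairs $(x_i,w_i)\in\Omega\times(0,\infty)$ with $\mathbb E[w_1\phi(x_1)]=\int\phi\,d\mathbb P$ for all bounded $\phi$. This includes $x_i\sim M\mathbb P$ with $w_i=1/M(x_i)$. We want to describe the distribution on $\Omega$ that minimizes the importance weighted loss.

**Our approach:** The minimizer is supported where a certain RKHS function equals one. We bound the norm of this function by the cost of approximating the constant one to accuracy $o(|\varepsilon|)$. A function with such a small norm cannot equal one at many points.

Unless stated otherwise, the kernel is a fixed finite mixture of Gaussians, as in [3]:
$$k(x,y)=\sum_j\theta_j e^{-|x-y|^2/(2\sigma_j^2)},\qquad \theta_j>0.$$
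We write $\mathcal H$ for its RKHS, $\|\cdot\|$ for the norm, $\mu_\nu=\int k(x,\cdot)\,d\nu(x)$ for mean embeddings, and $d_W$ for the 1-Wasserstein distance.

### 2.1 The Loss and Its Witness Function

Given generated points $y_1,\dots,y_m\sim\mathbb Q$, the estimator of [1] is
$$\sum_{i\ne j}\frac{w_iw_jk(x_i,x_j)}{n(n-1)}+\sum_{i\ne j}\frac{k(y_i,y_j)}{m(m-1)}-\frac2{nm}\sum_{i,j}w_ik(x_i,y_j).\tag{1}$$
Up to a constant independent of $\mathbb Q$, its expectation over the generated points is
$$\mathcal L(\mathbb Q)=\|\mu_{\mathbb Q}-\mu_\nu\|^2,\qquad \nu=\frac1n\sum_iw_i\delta_{x_i}=(1+\varepsilon)\bar{\mathbb P}.\tag{2}$$
Here $\bar{\mathbb P}$ is the self-normalized empirical distribution. Averaging (1) over uniformly drawn minibatches gives the same objective.

By weak compactness and injectivity of the embedding, $\mathcal L$ has a unique minimizer $\hat{\mathbb Q}$ among distributions on $\Omega$. Put $F=\mu_\nu-\mu_{\hat{\mathbb Q}}$ and $\lambda=\int F\,d\hat{\mathbb Q}$. Expanding the square gives
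$$\mathcal L(\mathbb Q)-\mathcal L(\hat{\mathbb Q})=\|\mu_{\mathbb Q}-\mu_{\hat{\mathbb Q}}\|^2+2\int(\lambda-F)\,d\mathbb Q.\tag{3}$$
Taking $\mathbb Q=(1-t)\hat{\mathbb Q}+t\delta_x$ with $t\downarrow0$ shows that $F\le\lambda$ on $\Omega$. By (3), this condition is also sufficient for optimality. It implies $F=\lambda$ on the support of $\hat{\mathbb Q}$, and
$$\|F\|^2=\int F\,d\nu-\lambda\le\varepsilon\lambda .$$

If $\varepsilon\ne0$, then $F\ne0$ and so $\lambda\neq0$. The *normalized witness* $f=F/\lambda$ equals one on the support of $\hat{\mathbb Q}$. By Cauchy–Schwarz, every $h\in\mathcal H$ gives a bound
$$\|f\|\le\frac{|\varepsilon|}{\|F\|}\le\frac{|\varepsilon|\,\|h\|}{\left|\int h\,d(\nu-\hat{\mathbb Q})\right|}.\tag{4}$$

### 2.2 Collapse on an Interval

Our results are deterministic. Call a sequence of measures $\nu=(1+\varepsilon)\bar{\mathbb P}$ on $\Omega$ *regular* if $0\ne\varepsilon\to0$ and $d_W(\bar{\mathbb P},\mathbb P)\le|\varepsilon|^\kappa$ for a fixed $\kappa\in(0,1]$. One example is $\nu=(1+\varepsilon)\mathbb P$, which represents unlimited data with a slightly wrong normalizing constant. Throughout, set
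$$\ell=\frac{\log(1/|\varepsilon|)}{\log\log(1/|\varepsilon|)}.$$

**Lemma 1.** *Suppose that $w_1$ is not almost surely constant and $\mathbb Ew_1^r<\infty$ for some $r\in(1,2]$. Put $\gamma=1-1/r$. For every $\eta>0$, with probability tending to one,*
$$n^{-1/2-\eta}\le|\varepsilon|\le n^{-\gamma+\eta},\qquad d_W(\bar{\mathbb P},\mathbb P)\le n^{-\gamma/(d+1)+\eta}.$$
*For $d=1$ the last bound improves to $n^{-\gamma+\eta}$.*

Taking $\kappa=\gamma/(2d+2)$, every limit proved below for all regular sequences therefore holds in probability for the data. If $\mathbb Ew_1^r<\infty$ for all $r<2$, then in probability
$$\ell\sim\frac{\log n}{2\log\log n}.$$

**Theorem 1.** *Let $d=1$. Along every regular sequence, $\hat{\mathbb Q}$ is eventually supported on finitely many points, and their number is $(1+o(1))\ell$.*

The leading constant does not depend on the target, the interval, the bandwidths or the sign of $\varepsilon$. The next theorem locates the atoms.

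**Theorem 2.** *Let $\Omega=[u,v]$, and let $p$ be continuous on $[u,v]$ and positive on $(u,v)$. Along every regular sequence, the uniform distribution on the atoms of $\hat{\mathbb Q}$ converges weakly to the arcsine law on $[u,v]$, and*
$$\ell\,d_W(\hat{\mathbb Q},\mathbb P)\longrightarrow\frac\pi4\int_u^v\sqrt{(x-u)(v-x)}\;p(x)\,dx .$$

The proofs are in Appendices A and B.

### 2.3 Approximate Minimizers in Any Dimension

A network does not reach the exact optimum, and its output distribution may have no atoms. The loss of accuracy persists in this case.

**Theorem 3.** *Let $d\ge1$. There are constants $0<c<C$, depending only on $\mathbb P$, $\Omega$ and $k$, with the following property. Fix $\eta>0$. Far enough along any regular sequence, every distribution $\mathbb Q$ on $\Omega$ with*
$$\mathcal L(\mathbb Q)\le\mathcal L(\hat{\mathbb Q})+|\varepsilon|^{2+\eta}$$
*satisfies $c/\ell\le d_W(\mathbb Q,\mathbb P)\le C/\ell$.*

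The proof is in Appendix C. The exponent 2 cannot be lowered, since $\mathcal L(\bar{\mathbb P})\le k(0,0)\varepsilon^2$ while $d_W(\bar{\mathbb P},\mathbb P)\le|\varepsilon|^\kappa$. For nonconstant weights of finite variance, a loss tolerance of $n^{-1+\eta}$ thus admits generators with polynomially small error. At tolerance $n^{-1-\eta}$, every admissible generator has error of order $\log\log n/\log n$.

*Remark 1 (Consistency in MMD).* The MMD between $\hat{\mathbb Q}$ and $\bar{\mathbb P}$ is $O(|\varepsilon|)$. Our results are therefore compatible with the guarantees in [1], and an evaluation in the training metric would not reveal the collapse.

### 2.4 Other Smooth Kernels

**Theorem 4.** *Let $d=1$ and $k(x,y)=\int e^{i\xi(x-y)}\rho(d\xi)$. Suppose that $\rho$ is a symmetric probability measure with a density, that all its moments are finite, and that they determine it. For each $\delta>0$ there is $N<\infty$ such that $\hat{\mathbb Q}$ is supported on at most $N$ points, for every positive measure $\nu$ on $\Omega$ with $\delta\le|\nu(\Omega)-1|\le1$.*

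This covers the rational quadratic kernels of [4], because an analytic characteristic function is determined by its moments. With a fixed error in the normalizing constant, the number of atoms stays bounded however much data is collected. The proof is in Appendix D.

### 2.5 An Unbiased Estimator without Collapse

In (1), attraction to the data has strength $1+\varepsilon$, while repulsion between generated points has strength one. The two can be matched by weighting the entire loss, as in the estimating equation behind Hájek's estimator [14]. Define the *balanced* estimator
$$\sum_{i\ne j}\frac{w_iw_j}{n(n-1)}\Bigg[k(x_i,x_j)-\frac2m\sum_lk(x_i,y_l)+\sum_{l\ne l'}\frac{k(y_l,y_{l'})}{m(m-1)}\Bigg].\tag{5}$$

**Proposition 1.** *For $n,m\ge2$, (5) is unbiased for $\mathrm{MMD}^2(\mathbb P,\mathbb Q)$. Under the assumptions of Lemma 1, the minimizer of its expectation over the generated points is within $O_P(n^{-\gamma})$ of $\bar{\mathbb P}$ in total variation.*

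This and Lemma 1 are proved in Appendix E. Rescaling the weights only rescales (5), so it can also be used when $M$ is known up to a constant.

**Table 1.** Minimizers on an interval, for nonconstant weights of finite variance.

| Estimator | Unbiased | Atoms | Wasserstein error |
|---|---|---|---|
| Importance weighted (1) | yes | $\sim\log n/(2\log\log n)$ | $\Theta(\log\log n/\log n)$ |
| Self-normalized [1] | no | $n$ | $\le n^{-1/2+o(1)}$ |
| Balanced (5) | yes | $n$ | $\le n^{-1/2+o(1)}$ |

## 3 Evaluation

We examine the results through exact calculations. No simulations are reported.

### 3.1 What Does the Loss Select under Linear Thinning?

The one-dimensional version of the synthetic experiment in [1] has $\mathbb P$ uniform on $[0,1]$ and $M(x)=2x$. Here $\mathbb Ew_1^r<\infty$ for all $r<2$. With $\Omega=[0,1]$, Theorem 2 gives, in probability,
$$d_W(\hat{\mathbb Q},\mathbb P)\sim\frac{\pi^2}{16}\,\frac{\log\log n}{\log n}.$$

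### 3.2 Is the Collapse Visible before the Limit?

Let $\mathbb P$ be uniform on $\Omega=[-\frac12,\frac12]$, let $k(x,y)=e^{-(x-y)^2/2}$, and let $\nu=(1+\varepsilon)\mathbb P$. For the candidate minimizer $\delta_0$,
$$F'(x)=e^{-x^2/2}\big(x-2(1+\varepsilon)e^{-1/8}\sinh(x/2)\big).$$
So $F$ is maximized at zero exactly when $\varepsilon\ge e^{1/8}-1\approx0.133$. If the weights are 14% too large, the optimal generator outputs a single point, even with unlimited data.

### 3.3 Is the Bounded Output Range Responsible?

No. Let $\mathbb Q$ range over all distributions on $\mathbb R^d$ and suppose that $\varepsilon>0$. For nonconstant weights of finite variance, this event has probability tending to $1/2$.

A minimizer among measures of mass at most one exists by vague compactness. If its mass were below one, optimality would give $F\le0$ and $\int F\,d\hat{\mathbb Q}=0$. This would force $\|F\|^2\le0$ and $\hat{\mathbb Q}=\nu$, which is impossible. So the minimizer is a distribution, and (3) and (4) apply.

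Lemma 3 below remains valid, because its test function satisfies $h_L\le1$ everywhere, giving $\int h_L\,d(\nu-\hat{\mathbb Q})\ge(1-o(1))\varepsilon$. The lower bound of Theorem 3 then follows as in Appendix C, using the distance to $S\cup B^c$ in the last step.

## 4 Conclusions and Future Work

An error of order $n^{-1/2}$ in the total importance weight changes the Wasserstein rate of the optimal generator from polynomial to logarithmic. On an interval we have described this generator to first order. Weighting both sides of the loss removes the effect without introducing bias.

The analysis assumes a fixed kernel and does not cover adversarially learned features. It also does not say whether a given network and optimizer reach the tolerance in Theorem 3. The structure of the support for $d\ge2$ and a converse to Theorem 4 remain open.

## Appendix A. Proof of Theorem 1

We first fix notation and prove three lemmas, valid in every dimension along any regular sequence.

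Rescale space and the kernel so that $\sigma_1=\min_j\sigma_j=1$ and $\sum_j\theta_j\sigma_j^d=1$. This multiplies $d_W$ and $\mathcal L$ by constants, which are absorbed by decreasing $\kappa$ and $\eta$. Let $B$ be a closed ball of radius $R\ge1$ about the origin, with $\Omega$ in its interior. For fixed $a,C>0$, Stirling's formula gives
$$C^\ell=|\varepsilon|^{o(1)},\qquad \lfloor a\ell\rfloor!=|\varepsilon|^{-a+o(1)}.\tag{6}$$

For a polynomial $q$ of degree at most $D\ge1$, let $[q]$ be the sum of the absolute values of its coefficients. On any fixed convex body, $\sup|q|$ and $[q]$ agree up to a factor $C^D$. We also use the Remez inequality [15]: if $S\subset B$ has volume $|S|>0$, then
$$\sup_B|q|\le(4d|B|/|S|)^D\sup_S|q|.\tag{7}$$
Since $\mathbb P$ has a density, we can fix $v_0>0$ such that $|S|\le v_0$ implies $\mathbb P(S)\le1/4$.

Let $\|\cdot\|_0$ be the RKHS norm of $e^{-|x-y|^2/2}$. The functions $e_\alpha=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis for it [10]. Expanding $e^{|x|^2/2}$ gives the pointwise identity $1=\sum_\alpha c_\alpha e_\alpha$, where
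$$c_{2\beta}^2=\prod_{i=1}^d\binom{2\beta_i}{\beta_i}4^{-\beta_i}\le1$$
and all other coefficients vanish. Define
$$h_L=\sum_{|\alpha|\le2L}c_\alpha e_\alpha=e^{-|x|^2/2}\sum_{j\le L}\frac{(|x|^2/2)^j}{j!},\qquad A_L=\|h_L\|_0^2 .$$
This is the probability that a Poisson variable of mean $|x|^2/2$ is at most $L$. Hence
$$0\le1-h_L(x)\le\frac{(|x|^2/2)^{L+1}}{(L+1)!}.\tag{8}$$

**Lemma 2.** *We have $\|\cdot\|_0\le\|\cdot\|\le C\|\cdot\|_0$. As $L\to\infty$,*
$$\|h_L\|^2\sim A_L\sim L^{d/2}/\Gamma(1+d/2).$$

*Proof.* Since $\sum_\beta c_{2\beta}^2t^{|\beta|}=(1-t)^{-d/2}$, we have $A_L=\binom{L+d/2}{L}$, which has the stated asymptotics.

The spectral density of $k$ is that of the standard Gaussian kernel multiplied by
$$\chi(\xi)=\sum_j\theta_j\sigma_j^de^{-(\sigma_j^2-1)|\xi|^2/2}\in[\theta_1,1].$$
Moreover, $1/\chi-1\le C(1-e^{-|\xi|^2/2})$. The Fourier formula for RKHS norms and Plancherel's theorem give
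$$0\le\|\phi\|^2-\|\phi\|_0^2\le C\Big(\|\phi\|_0^2-(2\pi)^{-d/2}\int\phi^2\,dx\Big).$$
This proves the comparison of norms.

For each $a<1$, Chebyshev's inequality shows that $h_L\to1$ uniformly on $|x|^2\le2aL$. Hence $\int h_L^2\ge(1-o(1))(2\pi L)^{d/2}/\Gamma(1+d/2)$. For $\phi=h_L$, the right side of the last display is therefore $o(A_L)$. ∎

Write the normalized witness as $f=\sum_\alpha f_\alpha e_\alpha$ and define
$$g(x)=e^{|x|^2/2}(1-f(x))=\sum_\alpha b_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},\qquad b_\alpha=c_\alpha-f_\alpha .$$

**Lemma 3.** *We have $\|f\|_0^2\le(1+o(1))A_{\lfloor\ell\rfloor}$ and $|\lambda|\ge|\varepsilon|^{1+o(1)}$. Moreover, $\sup_\alpha|b_\alpha|=O(\ell^{d/4})$, and for each fixed $a>1$, eventually*
$$\max_{|\alpha|\le2a\ell}|b_\alpha|\ge\ell^{-d}.\tag{9}$$

*Proof.* Fix $a>1$ and let $L=\lfloor a\ell\rfloor$. By (6) and (8), $\sup_\Omega|1-h_L|=o(|\varepsilon|)$, so
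$$\int h_L\,d(\nu-\hat{\mathbb Q})=(1+o(1))\varepsilon .$$
By (4) and Lemma 2,
$$\|f\|_0^2\le\varepsilon^2/\|F\|^2\le(1+o(1))A_L .$$
Letting $a\downarrow1$ proves the first claim. The second follows from the same display and $|\lambda|\ge\|F\|^2/|\varepsilon|$. The third follows from $|b_\alpha|\le1+\|f\|_0$.

Finally, for fixed $a>1$, the first claim and the triangle inequality give
$$\Big(\sum_{|\alpha|\le2a\ell}b_\alpha^2\Big)^{1/2}\ge A_{\lfloor a\ell\rfloor}^{1/2}-\|f\|_0\longrightarrow\infty .$$
The sum has $O(\ell^d)$ terms, which proves (9). ∎

**Lemma 4.** *Fix $a\in(0,1)$, and let $\mathbb Q$ be distributions on $\Omega$ with $\mathcal L(\mathbb Q)=O(\varepsilon^2)$. There is $c>0$ such that eventually every polynomial $q$ of degree at most $2a\ell$ satisfies*
$$\Big|\int q\,d(\mathbb Q-\mathbb P)\Big|\le|\varepsilon|^c\sup_\Omega|q|.$$

*Proof.* By (6), it suffices to prove this with $[q]$ in place of the supremum. Assume $[q]=1$, and set $b=(1-a)/2$ and $L=\lfloor b\ell\rfloor$.

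We have $qh_L=e^{-|x|^2/2}\tilde q$, where $\deg\tilde q\le2(a+b)\ell$ and $[\tilde q]\le e^{d/2}$. Since $\|x^\alpha e^{-|x|^2/2}\|_0=\sqrt{\alpha!}$, (6) gives $\|qh_L\|\le|\varepsilon|^{-a-b-o(1)}$. Therefore
$$\Big|\int qh_L\,d(\mathbb Q-\nu)\Big|\le\mathcal L(\mathbb Q)^{1/2}\|qh_L\|\le|\varepsilon|^{b-o(1)}.$$
By (8), replacing $qh_L$ with $q$ costs at most $|\varepsilon|^{b-o(1)}$. The supremum and Lipschitz constant of $q$ on $\Omega$ are at most $C^\ell$. So, by regularity, replacing $\nu$ with $\mathbb P$ costs at most $|\varepsilon|^{\kappa-o(1)}$. ∎

Lemma 4 applies to $\hat{\mathbb Q}$, since $\mathcal L(\hat{\mathbb Q})\le\mathcal L(\bar{\mathbb P})=O(\varepsilon^2)$.

*Proof of Theorem 1.* For the lower bound, fix $a<1$. Suppose that, along a subsequence, $\hat{\mathbb Q}$ is supported on points $z_1,\dots,z_K$ with $K\le a\ell$. The polynomial $q=\prod_i(x-z_i)^2$ has integral zero under $\hat{\mathbb Q}$. By (7), for a large constant $C$, the set $\{x\in B:q(x)\le C^{-2K}\sup_Bq\}$ has length at most $v_0$. Hence
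$$\int q\,d\mathbb P\ge\tfrac34C^{-2\ell}\sup_\Omega q .$$
By (6), this contradicts Lemma 4.

For the upper bound, fix $1<a<a'$ and put $N=\lceil2a'\ell\rceil$. The function $g$ is entire, and Cauchy–Schwarz gives
$$|g(z)|\le(1+\|f\|_0)e^{|z|^2/2}\le CN^{1/4}e^{|z|^2/2}.$$
Suppose that $g$ has $N$ zeros $z_1,\dots,z_N$ in $\Omega$, counted with multiplicity. For an integer $0\le j\le2a\ell$, set $t=(j+1)/N$. Eventually $t\le t_0$ for a constant $t_0<1$. The maximum principle for $g(z)/\prod_i(z-z_i)$ on $|z|\le\sqrt N$ gives
$$\max_{|z|=\sqrt{j+1}}|g(z)|\le CN^{1/4}e^{N/2}\Big(\frac{\sqrt{j+1}+R}{\sqrt N-R}\Big)^N .$$
By Stirling's formula, $\sqrt{j!}\,(j+1)^{-j/2}\le CN^{1/4}e^{-tN/2}$. Cauchy's estimate now yields, uniformly in $j$,
$$|b_j|\le C\sqrt N\,\big(\sqrt t\,e^{(1-t)/2}+o(1)\big)^N .$$
The function $\sqrt t\,e^{(1-t)/2}$ increases strictly to one on $[0,1]$. All these coefficients are therefore exponentially small in $\ell$, contradicting (9). So $g$ eventually has fewer than $N$ zeros in $\Omega$.

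Every support point of $\hat{\mathbb Q}$ is a zero of $g$. An interior support point is a local maximum of $F$, and hence a zero of multiplicity at least two. The support thus has fewer than $N/2+1$ points. Letting $a'\downarrow1$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

We use only the conclusions of Theorem 1 and Lemma 4, which are invariant under affine changes of variable. So take $\Omega=[-1,1]$, and define
$$\omega(x)=\pi\sqrt{1-x^2},\qquad\Delta(x)=(\hat{\mathbb Q}-\mathbb P)([-1,x]).$$
Then $d_W(\hat{\mathbb Q},\mathbb P)=\int|\Delta|$, and the arcsine density is $1/\omega$.

**Lemma 5.** *Uniformly over points $x\in(-1,1)$ that are not atoms,*
$$|\Delta(x)|\le\frac{\omega(x)p(x)+o(1)}{2\ell}.$$

*Proof.* Lift $\hat{\mathbb Q}$ and $\mathbb P$ to even distributions $\tilde{\mathbb Q}$ and $\tilde{\mathbb P}$ on $\mathbb R/\mathbb Z$ through $x=\cos2\pi t$. The second has the continuous density $\tilde p(t)=\omega(x)p(x)$.

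Fix $a<1$ and put $N=\lfloor2a\ell\rfloor$. The even part of a trigonometric polynomial of degree at most $N$ is a polynomial in $x$ of degree at most $N$. By Lemma 4, its integrals under the two lifts differ by at most $|\varepsilon|^c$ times its supremum norm.

Let $\psi(t)=t-\lfloor t\rfloor-\frac12$, with value zero at the integers. Let $\Phi_N$ be the Fejér kernel of degree $N$, which has integral one and maximum $N+1$. Vaaler [16] constructs an odd trigonometric polynomial $V$ of degree at most $N$ with
$$|\psi-V|\le\Phi_N/(2N+2).$$

Put $H(t)=\int\psi(s-t)\,(\tilde{\mathbb Q}-\tilde{\mathbb P})(ds)$. Since $\psi-V$ has mean zero,
$$\begin{aligned}H(t)={}&\int V(s-t)\,(\tilde{\mathbb Q}-\tilde{\mathbb P})(ds)+\int(\psi-V)(s-t)\,\tilde{\mathbb Q}(ds)\\&-\int(\psi-V)(s-t)\,\big(\tilde p(s)-\tilde p(t)\big)\,ds .\end{aligned}$$
The first term is $O(|\varepsilon|^c)$. The second is at most $(\tilde p(t)+o(1))/(2N+2)$ in absolute value, by Lemma 4 applied to $\Phi_N(\cdot-t)$ and Fejér's theorem. The third is $o(1/N)$ by uniform continuity of $\tilde p$. All three estimates are uniform in $t$.

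For $0<t<\frac12$ and $s\ne\pm t$,
$$\mathbf 1_{(-t,t)}(s)=2t+\psi(s-t)-\psi(s+t).$$
Since the lifts are even, $|\Delta(x)|=2|H(t)|\le(\tilde p(t)+o(1))/(2a\ell)$. Now let $a\uparrow1$. ∎

*Proof of Theorem 2.* Let $J\subset(-1,1)$ be a closed interval containing $K_J$ atoms. Write $p_-$ and $p_+$ for the extreme values of $p$ on $J$, and $\omega_+$ for the maximum of $\omega$ there. The atoms cut $J$ into at most $K_J+1$ pieces. On each piece, $\Delta'=-p$ and
$$|\Delta|\le\Lambda:=(\omega_+p_++o(1))/(2\ell).$$

Each piece therefore has length at most $2\Lambda/p_-$, so $\liminf K_J/\ell\ge|J|p_-/(\omega_+p_+)$. Subdividing $J$ improves this to $\liminf K_J/\ell\ge\int_Jdx/\omega$. The total number of atoms is $(1+o(1))\ell$, and $\int_{-1}^1dx/\omega=1$. Hence $K_J/\ell\to\int_Jdx/\omega$, which proves the arcsine law.

On a piece of length $l$, the integral of $|\Delta|$ is at least $p_-l^2/4$. Changing variables to $\Delta$ shows that it is at most $\Lambda^2/p_-$. Summing over pieces and using Cauchy–Schwarz gives
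$$\frac{p_-|J|^2}{4(K_J+1)}\le\int_J|\Delta|\le\frac{(K_J+1)\Lambda^2}{p_-}.$$
Multiply by $\ell$, pass to the limit, and sum over a fine partition of $J$. As the mesh tends to zero, both bounds tend to $\frac14\int_J\omega p$. By Lemma 5, $\ell|\Delta|$ is uniformly bounded, so we may let $J$ increase to $(-1,1)$. Undoing the affine change gives the stated constant. ∎

## Appendix C. Proof of Theorem 3

*Upper bound.* We have $\mathcal L(\mathbb Q)=O(\varepsilon^2)$. By Jackson's theorem, a 1-Lipschitz function on a cube containing $B$ is uniformly within $C/\ell$ of a polynomial of degree at most $\ell$. If the function vanishes at the origin, that polynomial is bounded by a constant on the cube. Lemma 4 and Kantorovich duality give $d_W(\mathbb Q,\mathbb P)\le2C/\ell+O(|\varepsilon|^c)$.

*Lower bound.* We may assume $\eta\le1$. On $\Omega$ we have $\lambda-F=|\lambda|\,|1-f|$. So (3) and Lemma 3 give
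$$\int|1-f|\,d\mathbb Q\le|\varepsilon|^{1+\eta-o(1)}.\tag{10}$$

Let $q$ be the Taylor polynomial of $g$ of degree $D=\lceil6\ell\rceil$. For $x\in B$, Cauchy–Schwarz gives
$$\sum_{|\alpha|=j}\frac{|x^\alpha|}{\sqrt{\alpha!}}\le\frac{(j+1)^{d/2}R^j}{\sqrt{j!}} .$$
Together with Lemma 3 and (6), this shows that $\sup_B|g-q|\le|\varepsilon|^{3-o(1)}$. By (10),
$$\int_B|q|\,d\mathbb Q\le|\varepsilon|^{1+\eta-o(1)}.$$
On the other hand, (9) gives $[q]\ge|\varepsilon|^{a+o(1)}$ for every $a\in(1,3)$. Hence
$$\sup_B|q|\ge|\varepsilon|^{1+o(1)}.$$

Put $\delta=|\varepsilon|^{1+\eta/2}$ and $S=\{x\in B:|q(x)|\le\delta\}$. Markov's inequality gives $\mathbb Q(B\setminus S)\to0$, while (7) gives
$$|S|\le4d|B|\,|\varepsilon|^{(\eta/2-o(1))/D}\longrightarrow0 .$$

We next bound the volume of a neighbourhood of $S$. Wongkew's theorem [17] implies the following: for a nonzero polynomial of degree at most $2D$ and $t\le1/D$, the points of $B$ within distance $t$ of its zero set have volume at most $C_{d,R}Dt$. We apply it to $q^2-\delta^2$, which is nonzero because $\sup_B|q|>\delta$.

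By the intermediate value theorem, a point of $B\setminus S$ within distance $t$ of $S$ is within distance $t$ of that zero set. Therefore
$$|\{x\in B:\operatorname{dist}(x,S)\le t\}|\le|S|+C_{d,R}Dt .$$
Choose $t=c_0/\ell$, with $c_0$ so small that the right side is eventually at most $v_0$. The 1-Lipschitz function $\min\{t,\operatorname{dist}(\cdot,S)\}$ has integral at least $3t/4$ under $\mathbb P$ and $o(t)$ under $\mathbb Q$. Thus eventually $d_W(\mathbb Q,\mathbb P)\ge c_0/(2\ell)$. All estimates are uniform over the admissible $\mathbb Q$. ∎

## Appendix D. Proof of Theorem 4

Elements of $\mathcal H$ have the form $f(x)=\int e^{i\xi x}\phi(\xi)\,\rho(d\xi)$, with $\|f\|=\|\phi\|_{L^2(\rho)}$. A signed measure on $\Omega$ has an entire Fourier transform, and $\rho$ has a density. So the embedding is injective on such measures. Thus Section 2.1 applies, and by Hahn–Banach, $\mathcal H$ is dense in $C(\Omega)$.

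Choose $h\in\mathcal H$ with $\sup_\Omega|h-1|\le\delta/6$. Since $\nu+\hat{\mathbb Q}$ has mass at most three, (4) gives $\|f\|\le2\|h\|$ for every admissible $\nu$.

If the theorem fails, there are normalized witnesses $f_j$ such that $1-f_j$ has at least $j$ distinct zeros in $\Omega$. Pass to a subsequence whose representing functions converge weakly in $L^2(\rho)$ to some $\phi$, and let $f_\infty$ be the function represented by $\phi$. As $\rho$ has all moments, the derivatives of $f_j$ of each order are uniformly bounded and converge pointwise. They therefore converge uniformly on $\Omega$.

By compactness, there is $x_0\in\Omega$ such that, in each neighbourhood of $x_0$, the number of zeros of $1-f_j$ has limit superior $\infty$. Rolle's theorem then shows that $1-f_\infty$ vanishes at $x_0$ together with all its derivatives. Consequently, every polynomial $q$ satisfies
$$q(0)=\int q(\xi)e^{i\xi x_0}\phi(\xi)\,\rho(d\xi).$$
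By Cauchy–Schwarz, $\inf\{\int|q|^2d\rho:q(0)=1\}>0$.

This infimum equals the largest mass at zero among measures with the same moments as $\rho$ [13, §2.5]. The only such measure is $\rho$, which has no atoms. This is a contradiction. ∎

## Appendix E. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* We use two classical inequalities for i.i.d. sums [18]. By the Kolmogorov–Rogozin inequality, a sum of $n$ nondegenerate variables falls in any given unit interval with probability $O(n^{-1/2})$, uniformly in the interval. Hence $|n\varepsilon|\le n^{1/2-\eta}$ has probability tending to zero.

The von Bahr–Esseen inequality states that $\mathbb E|\sum_i\zeta_i|^r\le2n\,\mathbb E|\zeta_1|^r$ for centered i.i.d. $\zeta_i$. It gives
$$\mathbb E|\nu(A)-\mathbb P(A)|\le Cn^{-\gamma}$$
uniformly over measurable sets $A$. Taking $A=\Omega$ bounds $\mathbb E|\varepsilon|$. Since $|\bar{\mathbb P}(A)-\nu(A)|\le|\varepsilon|$, a bound of the same order holds with $\bar{\mathbb P}$ in place of $\nu$.

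Partitioning $\Omega$ into $O(t^{-d})$ cells of diameter at most $t$ gives $\mathbb E\,d_W(\bar{\mathbb P},\mathbb P)\le C(t+t^{-d}n^{-\gamma})$. Take $t=n^{-\gamma/(d+1)}$. For $d=1$, integrate the bound on distribution functions instead, which gives $O(n^{-\gamma})$. Markov's inequality completes the proof. ∎

*Proof of Proposition 1.* Unbiasedness follows term by term from independence and $\mathbb Ew_1=1$. Set
$$\nu'=\frac1{n(n-1)}\sum_{i\ne j}w_iw_j\delta_{x_i}.$$
Up to a constant, the expectation of (5) over the generated points is $\nu'(\Omega)\|\mu_{\mathbb Q}\|^2-2\langle\mu_{\nu'},\mu_{\mathbb Q}\rangle$. Its minimizer is $\nu'/\nu'(\Omega)$.

With $\pi_i=w_i/\sum_jw_j$, this distribution gives $x_i$ the mass
$$\frac{\pi_i(1-\pi_i)}{1-\sum_j\pi_j^2}\ge\pi_i-\pi_i^2 .$$
Its total variation distance from $\bar{\mathbb P}$ is therefore at most $\sum_i\pi_i^2\le\max_i\pi_i$. Finally, $\max_iw_i\le(\sum_iw_i^r)^{1/r}=O_P(n^{1/r})$ and $\sum_iw_i\sim n$, so $\max_i\pi_i=O_P(n^{-\gamma})$. ∎
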